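\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bff}{\mathbf{f}}
\DeclareMathOperator{\Var}{Var}

\title{Specialisation from short documents:\\ low-degree thresholds and scaling laws in the random topic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence model trained on a mixture of topics can predict from its prompt alone, or it can recognise the topic and recall what the corpus taught about it.
For $D$ random topics, a vocabulary of size $K$ and documents of length $T$, Cagnetta and Christensen found that the second, specialised strategy takes $N\sim DK/T$ documents, far fewer than spectral methods need.
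Here we ask whether efficient learners reach this scale when $D$, $N$ and $T<K$ grow as powers of $K$.
The answer changes at $T=\sqrt K$.
Above it, a learner running in nearly linear time does.
Below it, no predictor of low degree in the training documents gains more than $o(1)$ over the in-context rule until $N\approx D^2(\sqrt K/T)^{\lceil 2\log_K D\rceil}$, in square loss or, for logits of moderate size, in cross-entropy.
A polynomial-time learner matches this exponent when $2\log_K D>2$ is not an integer.
For Zipf topic weights $z^{-1-\zeta}$ and $T<\sqrt K$, the two bounds determine the exponent of the learning curve at every polynomial corpus size above an explicit scale.
The Bayes-optimal loss decays as $N^{-\zeta/(1+\zeta)}$.
The curve on which our bounds meet instead alternates between plateaus and stretches of $N^{-\zeta/(2+\zeta)}$, with a long-run exponent $\zeta/(3+\zeta-2\log_KT)$ that depends on the document length.
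\end{abstract}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & Bayes-optimal & Efficient, $\tau>1/2$ & Efficient, $\tau<1/2$\\
\hline
Equal weights: documents needed & $DK/T$ & $DK/T$ & $D^2(\sqrt K/T)^{\lceil 2\delta\rceil}$\\
Zipf weights: long-run exponent & $\zeta/(1+\zeta)$ & $\zeta/(1+\zeta)$ & $\zeta/(3+\zeta-2\tau)$\\
\hline
\end{tabular}
\caption{\textbf{Two regimes of document length.} Here $T=K^\tau$ with $0<\tau<1$. The first row gives scales up to arbitrarily small powers of $K$, for $D=K^\delta$ with $\delta>1$ and $2\delta\notin\mathbb Z$. The last column is attained in polynomial time and cannot be improved by the low-degree learners of Section~\ref{ssec:ld}.}
\end{table}

\section{Introduction}

Transformers pretrained on a finite mixture of tasks often learn in context first, and later abandon this strategy for one tailored to the training tasks~\citep{wurgaft,gibson}.
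How long the first phase lasts matters, because only the in-context strategy carries over to new tasks.

\citet{cc} explain this competition by counting parameters in a random topic model.
Their Bayesian learner specialises once the $NT$ training tokens exceed the $DK$ entries of the topics, and their transformers follow the same law.
For spectral methods they estimate a much larger cost, $D^2K$ or $D^2K^2$ samples, and conclude that the two kinds of learner are separated.

The Bayesian learner, however, sums over all assignments of documents to topics.
This is easy to imitate if two documents reveal whether they share a topic.
Two documents have about $T^2/K$ words in common, so for $T\ll\sqrt K$ they typically have none.
We show that parameter counting then fails for low-degree learners, and we find the law that replaces it.

\paragraph{Our Contribution}
We let $D$, $N$ and $T=K^\tau$, $0<\tau<1$, grow polynomially in $K$, and we allow unequal topic weights.
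\begin{itemize}
\item \textbf{A lower bound for every topic.} On short documents, a low-degree learner cannot appreciably beat the in-context rule on a topic that has many competitors of similar weight, until that topic has supplied an explicit number of documents. The learner may process each document, and the prompt, arbitrarily (Section~\ref{sec:lower}).
\item \textbf{A matching threshold.} For $\tau<1/2$ and $D=K^\delta$ equally likely topics, with $\delta>1$ and $2\delta\notin\mathbb Z$, a polynomial-time learner matches this bound. The threshold lies between $D^{3-2\tau}$ and $D^{3-2\tau}\sqrt K/T$. For $\tau>1/2$ the scale $DK/T$ is reached in nearly linear time (Sections~\ref{sec:upper} and~\ref{sec:curves}).
\item \textbf{A scaling law with plateaus.} For Zipf weights, $\tau<1/2$ and a large enough corpus, the low-degree and polynomial-time bounds meet on a curve that is not a single power law. Its long-run exponent is below the Bayes-optimal one (Section~\ref{sec:curves}).
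\item \textbf{A limit to the separation from spectral methods.} On documents of bounded length, both spectral scales of \citet{cc} are, in exponent, lower bounds for all low-degree learners (Section~\ref{ssec:spectral}).
\end{itemize}

\subsection{Related work}

\paragraph{Clustering with many groups.}
\citet{egv} proved a low-degree gap for Gaussian clustering, and \citet{wein} located the low-degree threshold of overcomplete tensor decomposition.
The closest work is \citet{cv}, who determine the low-degree threshold for clustering a Gaussian mixture with equal weights and more groups than dimensions.
Reading their dimension as $K$ and their squared separation as $T$ gives our equal-weight exponent, so that formula is theirs in the Gaussian setting.
We also use two of their ideas: hiding low moments behind the other components and high moments behind sampling noise, and testing with an expander attached to two samples at distant points.
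Our results go further in three ways.
They treat unequal weights on both sides, which yields the scaling law.
They concern next-token loss on sparse multinomial data.
Finally, the lower bound limits only the number of documents that interact, where theirs limits the degree in the entries.

\paragraph{Low-degree bounds for estimation.}
The framework is due to \citet{hopkins} and, for estimation, \citet{sw}.
Degrees that count samples appear in \citet{brennan} and \citet{kunisky}.
Like \citet{wein} and \citet{sohn}, we build a dual certificate from the latent variables.
The new step is a majorant that bounds the whole recursive certificate by the moments of one kernel, with no enumeration of graphs.
It rests on the classical positivity of Laguerre product integrals~\citep{eg}.

\paragraph{Scaling laws from Zipf distributions.}
If a component is learnt once it has been seen often enough, Zipf frequencies give the data exponent $\zeta/(1+\zeta)$~\citep{hutter,michaud}.
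\citet{ren} show how many abrupt transitions of gradient descent add up to a smooth power law.
In our setting the cost of a topic grows with the number of its competitors, and plateaus survive the sum over topics.

\section{Data model and learners}\label{sec:model}

\paragraph{Weighted random topic model.}
The topics $\bp_1,\dots,\bp_D$ are independent $\mathrm{Dir}_K(\mathbf 1)$ vectors, collected in $P$.
They have fixed weights $w_1\ge\dots\ge w_D>0$ that sum to one.
A document picks topic $z$ with probability $w_z$ and then $T$ independent tokens from $\bp_z$.
The model of \citet{cc} has $w_z=1/D$.

A learner sees $N$ unlabelled documents and a context $X_{\le T}$ from a new document, whose topic is $Z$.
It outputs a prediction $\bff\in\mathbb R^K$ for $X_{T+1}$.
We measure its excess cross-entropy and its square loss,
\begin{equation}
\cE[\bff]:=\E\,\KL(\bp_Z\Vert\bff),\qquad \cS[\bff]:=K\,\E\|\bff-\bp_Z\|^2 .
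\end{equation}
The expectation includes the draw of $P$, and a subscript $z$ means conditioning on $Z=z$.

\paragraph{Scaling regime.}
Unless stated otherwise, $K\to\infty$ with
\begin{equation}
T=K^{\tau+o(1)},\qquad N=K^{\nu+o(1)},\qquad D\le K^{O(1)},\qquad \rho:=\sqrt K/T,
\end{equation}
for fixed $0<\tau<1$ and $\nu>0$.
A quantity is \emph{negligible} if it is $K^{-\omega(1)}$.
We count the competitors of topic $z$ in two ways,
\begin{equation}
D_z^-:=\#\{y\ne z: w_z/2\le w_y\le w_z\},\qquad D_z^+:=\sum_y\min(1,w_y/w_z).
\end{equation}
Both are of order $D$ for equal weights, and of order $z$ for Zipf weights when $1\ll z\ll D$.

\subsection{The reference predictors}\label{ssec:ref}

The \emph{in-context} predictor is the add-one rule $r(a)=(C_a+1)/(T+K)$, where $C_a$ counts the word $a$ in the context.
Its losses are $\cE[\br]=1-\gamma_{\rm E}-o(1)$, with $\gamma_{\rm E}$ Euler's constant, and $\cS[\br]=1-o(1)$.

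The \emph{resolved} learner of \citet{cc} is told which training documents have topic $Z$.
It applies the add-one rule to these documents pooled with the context.
Both its losses are at most
\begin{equation}\label{eq:R}
\mathcal R:=\sum_y\min\Big(w_y,\frac{K}{NT}\Big).
\end{equation}
With unlimited computation the labels are not needed. The Bayes-optimal cross-entropy satisfies (Appendix~\ref{app:ref})
\begin{equation}\label{eq:bayes}
\sum_y w_y\Big(1-\gamma_{\rm E}-o(1)-\frac{NTw_y}{K}\Big)_+\le\cE_{\rm Bayes}\le 2\log(NT+1)\,\mathcal R+K^{-\omega(1)}.
\end{equation}
For equal weights, $DK/T$ is therefore the statistical scale throughout our regime.

\subsection{Low-degree learners}\label{ssec:ld}

A function of the corpus has \emph{degree at most $L$} if it is a sum of functions that each depend on at most $L$ documents.
A predictor has degree at most $L$ if each of its coordinates does, for every fixed context.
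This covers all polynomials of degree $L$ in empirical averages of arbitrary document features.
Examples are kernel averages, subgraph counts and $L$ steps of unnormalised power iteration on a moment matrix.

For cross-entropy we restrict the logits instead.
A \emph{softmax learner of degree $L$ and size $B$} is $f(a)\propto e^{h_a}$, where $\mathbf h$ has degree at most $L$ and $\E[K^{-1}\sum_ah_a^2\mid Z=z]\le B^2$ for every $z$.

Our lower bounds for these classes are unconditional.
For general polynomial-time learners, trained transformers included, they are only evidence: the low-degree heuristic has known counterexamples in other problems~\citep{hw,buhai}.

\section{Low-degree theory of the in-context phase}\label{sec:lower}

\paragraph{Two sources of noise.}
The following heuristic explains the form of the bound.
Consider the order-$j$ moment tensor of the corpus, scaled so that topic $z$ contributes entries of order one.
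Its competitors add a variance $D_z^-$ to each entry, and sampling adds $D_z^-(K/T)^j/(Nw_z)$.
Low-degree methods are expected to find a rank-one tensor only if the variance is below $K^{j/2}$.
Orders with $K^{j/2}\ll D_z^-$ are thus useless at any $N$, and a higher order $j$ requires $Nw_z\gg D_z^-\rho^j$.
For $\rho>1$, the first usable order is the cheapest.

\paragraph{The bound.}
The next statement is not asymptotic.

\begin{theorem}\label{thm:lower}
Let $L,m\ge1$ be integers, let $N\ge4L^2$, and let $z$ be a topic. Put
\[
\kappa:=20L^2\sqrt K,\qquad \lambda:=\frac{3T+30L\log(NK)}{K},\qquad
\eta:=\frac{L^3}{D_z^-}\Big[\kappa^{m-1}+Nw_z(\lambda\kappa)^m\Big].
\]
Assume $\lambda\kappa\le1/2$ and $\eta\le10^{-4}$, and let $\Gamma:=120\sqrt\eta+1/K$.
Every predictor of degree at most $L$ satisfies
\[
\cS_z[\bff]\ge\cS[\br]-2\Gamma^2-T^2/K,
\]
and every softmax learner of degree $L$ and size $B$ satisfies
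\[
\cE_z[\bff]\ge\cE[\br]-2\Gamma B-T^2/K.
\]
The same bounds hold at every context length $t\le T$.
\end{theorem}

Revealing the next token tilts the law of $\bp_z$.
The proof (Appendix~\ref{app:lower}) reproduces the effect of this tilt on low-degree statistics by a small signed reweighting of the \emph{other} topics and their documents.
No such statistic can then correlate appreciably with the next token.

\section{When is specialisation efficient?}\label{sec:upper}

\paragraph{Testing pairs of documents.}
To imitate the resolved learner it suffices to decide whether two documents share a topic.
Long documents can be compared directly.
We compare short ones through a network of other documents, each linked to $m$ neighbours by shared words.
Frequent topics would swamp this statistic, so we identify and remove them first, as in the peeling method of \citet{ailon}.

\begin{theorem}\label{thm:upper}
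\emph{(a)} If $\tau>1/2$, a learner running in time $(NT+K)K^{o(1)}$ has both losses at most $\mathcal R+K^{-\omega(1)}$.

\emph{(b)} Let $\tau<1/2$, and fix an integer $m\ge3$ and $\epsilon>0$. Let $z$ be a topic such that $\Delta:=\max(K,D_z^+)$ satisfies
\[
\Delta\le K^{m/2-\epsilon},\qquad Nw_z\ge K^\epsilon\Delta\rho^m .
\]
Then a learner that is given the number $Nw_z$ and runs in time $K^{O(1)}$ has both losses at most
\[
\frac{zK}{NT}+\sum_{y>z}w_y+K^{-\omega(1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
The exponent of the running time in (b) depends on the fixed parameters and is far too large for practice.

\section{Learning curves}\label{sec:curves}

We now combine the two bounds; the details are in Appendix~\ref{app:curves}.
To shorten the statements, a \emph{$K^c$-learner} is a predictor of degree at most $K^c$ when the loss is $\cS$.
When the loss is $\cE$, it is a softmax learner of degree and size at most $K^c$.

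\paragraph{Equal weights.}

\begin{theorem}\label{thm:equal}
Let $w_z=1/D$ and $D=K^{\delta+o(1)}$ with $\delta>0$. For $0\le\tau<1/2$ put
\[
\nu_c:=2\delta+(\tfrac12-\tau)\lceil2\delta\rceil .
\]
\emph{(a)} If $\nu<\nu_c$, there is $c>0$ such that, for large $K$ and for either loss, no $K^c$-learner improves on $\br$ by more than $K^{-c}$.

\emph{(b)} If $\nu>\nu_c$, $\tau>0$, $\delta>1$ and $2\delta\notin\mathbb Z$, a polynomial-time learner has both losses at most $DK/(NT)+K^{-\omega(1)}$. Moreover, a predictor of bounded degree has $\cS\to0$.
\end{theorem}

Between $DK/T$ and $K^{\nu_c}$ documents the Bayesian learner has specialised, while a low-degree learner has almost nothing to gain by leaving the in-context solution.
For example, with $T=K^{1/4}$ and $D=K^{9/4}$, the statistical scale is $K^3$ and the low-degree threshold is $K^{23/4}$.

\paragraph{Zipf weights.}

\begin{theorem}\label{thm:zipf}
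Let $w_z\propto z^{-1-\zeta}$ with $\zeta>0$ fixed, $D\ge N$ and $\nu>1$. Then
\[
\cE_{\rm Bayes}=(NT/K)^{-\zeta/(1+\zeta)}K^{o(1)},
\]
and for $\tau>1/2$ this rate is attained in nearly linear time. For $0<\tau<1/2$ put
\[
\delta_*:=\sup\big\{\delta\ge0:\ (2+\zeta)\delta+(\tfrac12-\tau)\lceil2\delta\rceil\le\nu\big\},
\]
and assume $\delta_*>1$, that is, $\nu>\frac72+\zeta-3\tau$. For every $\epsilon>0$ there is $c>0$ such that, for large $K$ and for either loss,
\begin{itemize}
\item[\emph{(a)}] every $K^c$-learner has loss at least $K^{-\zeta\delta_*-\epsilon}$;
\item[\emph{(b)}] some polynomial-time learner has loss at most $K^{-\zeta\delta_*+\epsilon}$.
\end{itemize}
\end{theorem}

The learner in (b) specialises to roughly the $K^{\delta_*}$ most frequent topics and treats the others in context.
While $2\delta_*$ lies between two integers, the loss falls as $N^{-\zeta/(2+\zeta)}$.
When the number of learnt topics reaches $K^{j/2}$, the moment of order $j$ is exhausted.
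The exponent of the loss then stays constant until the corpus has grown by a factor $\sqrt K/T$.
Averaging over many such steps,
\begin{equation}
\lim_{\nu\to\infty}\frac{\zeta\delta_*}{\nu}=\frac{\zeta}{3+\zeta-2\tau}.
\end{equation}
For $\zeta=1$ and $T=K^{1/4}$ this exponent is $2/7$, against the Bayes-optimal $1/2$.
The plateaus appear although the topic weights follow an exact power law.

\subsection{Consequences for spectral baselines}\label{ssec:spectral}

\citet{cc} evaluate their baseline on independent tuples of tokens, that is, on documents of bounded length.
They obtain $D^2K$ samples for $D\asymp K$ and $D^2K^2$ for $D\asymp K^2$.
Theorem~\ref{thm:equal}(a), with $\tau=0$ and $\delta=1,2$, gives exactly these exponents.
On such data no low-degree learner does better.

Their transformers are trained on long documents, for instance $(K,T)=(32,128)$.
For $T\gg\sqrt K$, Theorem~\ref{thm:upper}(a) reaches the scale $DK/T$ by comparing word counts.
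The observed separation can thus be accounted for by document length.

\section{Conclusions}

The parameter-counting law for specialisation is attained efficiently above $T=\sqrt K$.
Below that length, low-degree learners can need polynomially more data, and on Zipf mixtures they have a worse scaling exponent.
This suggests an experiment: shorten the documents through $\sqrt K$ at a fixed number of training tokens, and measure whether the in-context phase of a transformer lengthens.

Our bounds do not meet at $\tau=1/2$.
For $\tau<1/2$ they also leave open the case where at most $K$ topics are learnt and, for equal weights, integer values of $2\delta$.
The polynomial-time learner thresholds and peels statistics of bounded degree, so it is not itself of low degree.
We have proved tightness inside the low-degree class only for equal weights and square loss.

\subsection*{AI use statement}
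This paper, including its proofs, was written by an AI model.

\subsection*{Reproducibility statement}
The paper contains no experiments.
Beyond textbook probability, the proofs use Gaussian hypercontractivity and the existence of well-connected regular expanders of large girth.
Both are stated where they are used.

\appendix

\section{The reference predictors}\label{app:ref}

This appendix derives the benchmarks quoted in Section~\ref{ssec:ref}.

\paragraph{The add-one rule.}
Let $\br$ be the add-one rule on $s$ tokens of a topic $\bp$.
Given these tokens, $p(a)$ has mean $r(a)$ and variance $r(a)(1-r(a))/(K+s+1)$.
Since $\KL\le\chi^2$, both conditional losses are at most $K/(K+s)$.
The resolved learner has $s=(N_z+1)T$ with $N_z\sim\mathrm{Bin}(N,w_z)$.
As $\E[1/(N_z+1)]\le1/(Nw_z)$, this gives the bound~\eqref{eq:R}.

Dirichlet moments give
\[
K\E\|\br-\mathbf 1/K\|^2=\frac{K-1}{K+1}\,\frac{s}{K+s},\qquad K\E\|\br-\bp\|^2=\frac{K-1}{K+1}\,\frac{K}{K+s}.
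\]
Also $\E\KL(\bp\Vert\br)=\E\KL(\bp\Vert\mathbf 1/K)-\E\KL(\br\Vert\mathbf 1/K)$.
The first term is $1-\gamma_{\rm E}+O(1/K)$ and the second lies in $[0,s/K]$.
This yields the values of $\cE[\br]$ and $\cS[\br]$.
It also yields the lower bound in~\eqref{eq:bayes}, because the resolved learner is Bayes-optimal given the labels.

\paragraph{The Bayesian learner.}
We adapt the information identity of \citet{cc}.
Let $\mathcal C_N$ be the corpus. The optimal excess at context length $t$ is
\[
e_t=I(P;X_{t+1}\mid X_{\le t},\mathcal C_N)+I(Z;X_{t+1}\mid X_{\le t},P),
\]
and it is non-increasing in $t$ by exchangeability.
Using $\log(1+\sum u_i)\le\sum\sqrt{u_i}$, the second term is at most
\[
H(Z\mid X_{\le t},P)\le\sum_{y\ne z}\sqrt{w_yw_z}\;\E\Big(\sum_a\sqrt{p_y(a)p_z(a)}\Big)^t .
\]
Write each topic as a normalised vector of independent exponentials.
The inner sum is then seen to be $\pi/4+o(1)$ outside an event of negligible probability.
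So the second term is negligible for $t\ge\lfloor T/2\rfloor$.

Summed over $t<T$, the first terms give $I(P;\mathcal C_{N+1})-I(P;\mathcal C_N)$.
These increments are non-increasing in $N$, so the sum is at most $I(P;\mathcal C_N)/N$.
Now reveal the labels.
A sample of $s$ tokens carries at most $\min(s,K\log(s+1))$ nats about its topic, since one token carries less than one nat and there are at most $(s+1)^K$ histograms.
Hence $I(P;\mathcal C_N)\le\sum_y\min(NTw_y,K\log(NT+1))$.
Bounding $e_T$ by the average of $e_t$ over $\lfloor T/2\rfloor\le t<T$ completes the proof of~\eqref{eq:bayes}.

\section{The lower bound}\label{app:lower}

This appendix establishes Theorem~\ref{thm:lower}.
Fix a context $x$ of $t\le T$ distinct tokens and a word $a$.
Let $\E_0$ be the expectation given $Z=z$ and $X_{\le t}=x$, and let $\E_1$ condition also on $X_{t+1}=a$.
We will show that every function $g$ of the corpus of degree at most $L$ satisfies
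\begin{equation}\label{eq:key}
|\E_1g-\E_0g|\le\Gamma\|g\|,\qquad \|g\|^2:=\E_0g^2 .
\end{equation}
The assumptions imply $120\,T\le\sqrt K$, $2L\sqrt\lambda<1/2$ and $D_z^-\ge L$.

\paragraph{From correlation to loss.}
On a context with distinct tokens, $r(a)\le2/K$.
By Bayes' rule,
\[
\E_0[(p_z(a)-r(a))g]=r(a)(\E_1g-\E_0g).
\]
For the square loss put $g_a=f(a)-r(a)$. By~\eqref{eq:key},
\[
K\E_0\|\bff-\bp_z\|^2-K\E_0\|\br-\bp_z\|^2\ge K\sum_a\big(\|g_a\|^2-2\Gamma r(a)\|g_a\|\big)\ge-K\Gamma^2\sum_ar(a)^2\ge-2\Gamma^2 .
\]
For a softmax learner, $\log\sum_ae^{h_a}\ge\sum_ar(a)h_a+H(\br)$, and $H(\br)$ is the conditional cross-entropy of $\br$.
The conditional gain over $\br$ is therefore at most
\[
\sum_a\E_0[(p_z(a)-r(a))h_a]\le2\Gamma\Big(K^{-1}\sum_a\|h_a\|^2\Big)^{1/2}.
\]
A context repeats a token with probability at most $\binom t2\frac2{K+1}\le T^2/K$.
On such a context the gain is at most the conditional loss of $\br$, which is at most one.
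Averaging over contexts proves the theorem, given~\eqref{eq:key}.

\paragraph{Poissonisation.}
Symmetrising $g$ over the documents preserves its means and does not increase $\|g\|$.
We may thus take $g$ to be the average of a symmetric kernel $\phi$ over $L$-tuples of distinct documents.
Draw instead $N'\sim\mathrm{Poi}(N)$ documents, and let $\tilde g$ be $N^{-L}$ times the sum of $\phi$ over such tuples.
Then $\E_i\tilde g=\E_ig$ for $i=0,1$.

Let $\Sigma_j$ be the $\E_0$-mean of the product of $\phi$ on two tuples that share $j$ documents.
Conditioning on $P$ and the shared documents shows that $\Sigma_j\ge0$.
With $N_{[j]}$ the falling factorial,
\[
\E_0\tilde g^2=\sum_j\binom Lj^2\frac{j!}{N^j}\Sigma_j,\qquad
\E_0g^2=\sum_j\binom Lj^2j!\,\frac{(N-L)_{[L-j]}}{N_{[L]}}\Sigma_j\ge\Big(1-\frac{2L}N\Big)^L\E_0\tilde g^2 .
\]
So $\E_0\tilde g^2\le2\|g\|^2$, and the term $j=L$ gives $\E_0\phi^2\le2N^L\|g\|^2$.
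Moreover $\E_1\phi^2\le2K\E_0\phi^2$, because $p_z(a)/r(a)\le2K$.

Next write $\bp_y=\theta_y/|\theta_y|$, where $|\theta_y|$ is the sum of the coordinates.
For $y\neq z$, $\theta_y$ has the law $\mu$ of $K$ independent standard exponentials.
Under $\E_i$, $\theta_z$ has the law $\mu_i$ of independent $\mathrm{Gamma}(1+C^i_b)$ coordinates.
Here $C^0$ is the histogram of $x$, and $C^1$ is that of $x$ followed by $a$, so that $C^0_b\le C^1_b\le2$.
The sums $|\theta_y|$ are independent of $P$.

Give each document of topic $y$ an infinite token sequence and a length $\mathrm{Poi}(\lambda|\theta_y|)$.
Cut at this length, it has independent $\mathrm{Poi}(\lambda\theta_{y,b})$ word counts; call its law $Q_{\theta_y}$.
Markov's inequality for $2^{-\text{length}}$ shows that the length is below $T$ with probability at most
\[
\pi:=2^T(1+\lambda/2)^{-K}\le2^Te^{-\lambda K/3}\le(NK)^{-10L}.
\]
Let $g^\circ$ be $\tilde g$, evaluated on the first $T$ tokens, without the tuples that contain a document of length below $T$.
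It is a function of the cut documents.
Given the labels, the lengths are independent of the tokens.
By Cauchy--Schwarz and $\E N'^{2L}\le(N+2L)^{2L}\le eN^{2L}$,
\[
\E_i(\tilde g-g^\circ)^2\le eL\pi\,\E_i\phi^2\le K^{-4}\|g\|^2,\qquad i=0,1 .
\]
It now suffices to find a random variable $W$, which may depend on the latent variables, with
\begin{equation}\label{eq:cert}
\E_0[Wg^\circ]=\E_1g^\circ,\qquad \E_0(W-1)^2\le6000\,\eta .
\end{equation}
Indeed, Cauchy--Schwarz then gives $|\E_1g-\E_0g|\le[\sqrt{6000\eta}\,(\sqrt2+K^{-2})+2K^{-2}]\|g\|\le\Gamma\|g\|$.

\paragraph{Laguerre polynomials.}
Define $\Lambda_j$ by $\sum_j\Lambda_j(\theta)q^j=(1+q)^{-1}e^{\theta q/(1+q)}$.
These polynomials form an orthonormal basis for the exponential law.
Let $R_j:=\theta^j\partial_\theta^j/j!$, so that $\sum_jq^jR_j\psi(\theta)=\psi((1+q)\theta)$.
In one coordinate, integrating the generating functions gives
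\begin{align}
\sum_{i,j,k} q_1^iq_2^jq_3^k\,\mu(\Lambda_i\Lambda_j\Lambda_k)&=(1-q_1q_2-q_1q_3-q_2q_3-2q_1q_2q_3)^{-1},\label{eq:g1}\\
\sum_{i,j,k} q_1^iq_2^jq_3^k\,\mu(\Lambda_kR_j\Lambda_i)&=(1-q_1q_2-q_1q_3-q_1q_2q_3)^{-1},\label{eq:g2}\\
\sum_{i,j} q_1^iq_2^j\,\E_{\mathrm{Gamma}(1+c)}[\Lambda_i\Lambda_j]&=(1+q_1)^c(1+q_2)^c(1-q_1q_2)^{-1-c}.\label{eq:g3}
\end{align}
For multi-indices $\alpha\in\mathbb N^K$, let $\Lambda_\alpha$ and $R_\alpha$ be the products over coordinates.
Comparing coefficients in~\eqref{eq:g1}--\eqref{eq:g3} gives $\mu(R_\alpha\Lambda_\beta)=\mathbf 1_{\alpha=\beta}$ and
\begin{equation}\label{eq:pos}
\begin{gathered}
0\le\mu(\Lambda_\gamma R_\alpha\Lambda_\beta)\le\mu(\Lambda_\alpha\Lambda_\beta\Lambda_\gamma),\\
0\le\mu_0(\Lambda_\alpha)\le\mu_1(\Lambda_\alpha),\qquad
\mu_1(\Lambda_\alpha)\mu_1(\Lambda_\beta)\le\mu_1(\Lambda_\alpha\Lambda_\beta).
\end{gathered}
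\end{equation}

A polynomial of degree $d$ in Gaussian variables has $L^p$ norm at most $(p-1)^{d/2}$ times its $L^2$ norm, for $p\ge2$~\citep[Theorem~5.10]{janson}.
A gamma variable of integer shape is half a sum of squared Gaussians.
Hence a polynomial $\psi$ of degree $d$ in independent such variables satisfies
\begin{equation}\label{eq:hyper}
\|\psi\|_{2L}\le(2L)^d\|\psi\|_2 .
\end{equation}

\paragraph{Generating functional.}
For a bounded function $s$ of a document, let $\Pi:=\prod_X(1+s(X))$, with the product over the corpus.
The kernel of $g^\circ$ depends on each document through a variable with finitely many values.
By polarisation, $g^\circ$ is a finite linear combination of the parts of degree $L$ in $s$ of such products.
The identity in~\eqref{eq:cert} therefore follows if $\E_0[W\Pi]=\E_1\Pi$ up to order $L$ in $s$, for every bounded $s$.

Put $n:=Nw_z$, $\omega_y:=w_y/w_z$ and $\sigma(\theta):=n\,Q_\theta(s)$.
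The topics with their documents are independent, and the factor $\Pi_y$ from topic $y$ has $\E[\Pi_y\mid\theta_y]=e^{\omega_y\sigma(\theta_y)}$.
Thus
\[
\frac{\E_1\Pi}{\E_0\Pi}=G(\sigma):=\frac{\mu_1(e^\sigma)}{\mu_0(e^\sigma)} .
\]

\paragraph{Probes of the other topics.}
Let $u_\alpha(X,\theta)$ be the coefficient of $q^\alpha$ in the likelihood ratio
\[
\frac{Q_{(1+q)\theta}(X)}{Q_\theta(X)}=\prod_b(1+q_b)^{C_b(X)}e^{-\lambda q_b\theta_b}.
\]
Then $nQ_\theta(u_\alpha s)=R_\alpha\sigma$.
The product of two such ratios, at $q$ and $q'$, has mean $\prod_be^{\lambda\theta_bq_bq_b'}$.
So $Q_\theta(u_\alpha u_\beta)=\mathbf 1_{\alpha=\beta}\lambda^{|\alpha|}\theta^\alpha/\alpha!$, whose $\mu$-average is $\mathbf 1_{\alpha=\beta}\lambda^{|\alpha|}$.
For $y\ne z$ define
\[
V_{y,\alpha}:=\begin{cases}\Lambda_\alpha(\theta_y),&1\le|\alpha|<m,\\[2pt] \sum_{X\text{ of topic }y}u_\alpha(X,\theta_y),&|\alpha|\ge m.\end{cases}
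\]
These variables are centred and orthogonal, with variance $1$ in the first case and $\omega_yn\lambda^{|\alpha|}$ in the second.
Since the documents of topic $y$ form a Poisson process, $\E[V_{y,\alpha}\Pi_y]/\E\Pi_y=\Psi_\alpha(\omega_y\sigma)$, where
\[
\Psi_\alpha(\sigma):=\frac{\mu(\Lambda_\alpha e^\sigma)}{\mu(e^\sigma)}\quad(|\alpha|<m),\qquad
\Psi_\alpha(\sigma):=\frac{\mu(e^\sigma R_\alpha\sigma)}{\mu(e^\sigma)}\quad(|\alpha|\ge m).
\]

Among the topics counted by $D_z^-$, choose disjoint groups $I_1,\dots,I_L$, each of size at least $D_z^-/(2L)$.
Let $V^l_\alpha$ and $\Psi_\alpha^l(\sigma)$ be the averages over $y\in I_l$ of $\omega_y^{-1}V_{y,\alpha}$ and $\omega_y^{-1}\Psi_\alpha(\omega_y\sigma)$.
By independence,
\begin{equation}\label{eq:probe}
\E_0[V^1_{\alpha_1}\cdots V^k_{\alpha_k}\Pi]=\Psi^1_{\alpha_1}(\sigma)\cdots\Psi^k_{\alpha_k}(\sigma)\,\E_0\Pi .
\end{equation}
As $\omega_y\in[1/2,1]$, we have $\Var V_\alpha^l\le v_{|\alpha|}$, where $v_j:=8L/D_z^-$ for $j<m$ and $v_j:=8Ln\lambda^j/D_z^-$ for $j\ge m$.

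\paragraph{Convergence.}
Adding a constant to $\sigma$ changes neither $G$ nor $\Psi$, so we centre it and write $\sigma=\sum_{\alpha\ne0}\sigma_\alpha\Lambda_\alpha$.
All derivatives of $\sigma$ are bounded.
Rodrigues' formula and integration by parts give $\sigma_\alpha=\mu(R_\alpha\sigma)=n\E[u_\alpha s]$, whence $|\sigma_\alpha|\le n\|s\|_\infty\lambda^{|\alpha|/2}$.
By~\eqref{eq:hyper} and $2L\sqrt\lambda<1/2$, the series converges absolutely in $L^{2L}(\mu)$.

Cauchy's estimate gives $|\Lambda_j(\theta)|\le2^{j+1}e^{|\theta|}$.
The series thus converges locally uniformly on $\mathbb C^K$, and $R_\alpha$ may be applied term by term.
The resulting series also converges absolutely in $L^{2L}(\mu)$, because~\eqref{eq:g2} gives $R_j\Lambda_i=\binom ij\sum_l\binom jl\Lambda_{i-l}$.
Finally, $\mu_0$ and $\mu_1$ have polynomial densities with respect to $\mu$.
Up to order $L$ we may therefore treat $G$ and $\Psi_\alpha$ as power series in the variables $(\sigma_\beta)$.
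The majorants below are finite at $(|\sigma_\beta|)$ in each order up to $L$, which justifies all rearrangements.

\paragraph{Majorants.}
Write $A\preceq A'$ if every coefficient of the series $A$ is, in absolute value, at most the corresponding coefficient of $A'$.
Write $[\psi]_\alpha:=\mu(\Lambda_\alpha\psi)$.
By~\eqref{eq:pos}, each $[\sigma^k]_\alpha$ has nonnegative coefficients.
Expanding the powers of $\sigma$ in the Laguerre basis and using~\eqref{eq:pos} again gives
\[
\mu(\sigma^{k-1}R_\alpha\sigma)\preceq[\sigma^k]_\alpha,\qquad
[\sigma^k]_\alpha\,\mu(\sigma^l)\preceq[\sigma^{k+l}]_\alpha,\qquad
\mu_1(\sigma^k)\,\mu_0(\sigma^l)\preceq\mu_1(\sigma^{k+l}).
\]
For the middle relation, keep only the constant term of $\sigma^l$.

Expand the denominators of $\Psi_\alpha$ and $G$ as geometric series in $\mu(e^\sigma-1)$ and $\mu_0(e^\sigma-1)$.
The three relations give $\Psi_\alpha\preceq[\sigma e^\sigma/(2-e^\sigma)]_\alpha$ and $G\preceq\mu_1(e^\sigma/(2-e^\sigma))$.
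For a scalar $u$, $e^u\preceq1/(1-u)$ implies $e^u/(2-e^u)\preceq1/(1-2u)$.
Since $\omega_y\le1$, we conclude that
\begin{equation}\label{eq:maj}
\Psi^l_\alpha(\sigma)\preceq\Big[\frac{\sigma}{1-2\sigma}\Big]_\alpha,\qquad G(\sigma)\preceq\mu_1\Big(\frac1{1-2\sigma}\Big).
\end{equation}
The linear part of $\Psi^l_\alpha$ is exactly $\sigma_\alpha$.

\paragraph{The certificate.}
Define symmetric $k$-linear forms $A_k$, for $k=1,\dots,L$, recursively.
The polynomial $A_k(\sigma,\dots,\sigma)$ is the part of degree $k$ of
\[
G(\sigma)-\sum_{1\le j<k}A_j\big(\Psi^1(\sigma),\dots,\Psi^j(\sigma)\big).
\]
Each $\Psi^l$ is the identity to first order, so $G=1+\sum_{k\le L}A_k(\Psi^1,\dots,\Psi^k)$ up to order $L$.
We claim that the entries of these forms satisfy
\begin{equation}\label{eq:Ak}
|A_k(\alpha_1,\dots,\alpha_k)|\le(4L)^k\mu_1(\Lambda_{\alpha_1}\cdots\Lambda_{\alpha_k}).
\end{equation}
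Equivalently, $A_k(\sigma,\dots,\sigma)\preceq(4L)^k\mu_1(\sigma^k)$.
For $k=1$ this follows from~\eqref{eq:maj}.
If it holds for $j<k$, then~\eqref{eq:maj} gives
\[
A_j(\Psi^1,\dots,\Psi^j)\preceq(4L)^j\mu_1\big(\sigma^j(1-2\sigma)^{-j}\big).
\]
So $A_k(\sigma,\dots,\sigma)$ is majorised by $\mu_1(\sigma^k)$ times
\[
2^k+\sum_{i=1}^{k-1}\binom{k-1}{i}2^i(4L)^{k-i}\le(4L)^k\big[(2L)^{-k}+e^{1/2}-1\big]\le(4L)^k,
\]
which proves the claim. Now set
\[
W:=1+\sum_{k=1}^LA_k(V^1,\dots,V^k).
\]
The next paragraph shows that the sums defining $W$ converge in $L^2$.
By~\eqref{eq:probe}, $\E_0[W\Pi]=\E_1\Pi$ up to order $L$, as required.

\paragraph{Variance of the certificate.}
The products $V^1_{\alpha_1}\cdots V^k_{\alpha_k}$ are mutually orthogonal, also for different $k$.
Let $\mathcal K_j(\theta,\theta'):=\sum_{|\alpha|=j}\Lambda_\alpha(\theta)\Lambda_\alpha(\theta')$, with norms taken under $\mu_1\otimes\mu_1$.
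By~\eqref{eq:Ak} and H\"older's inequality,
\begin{align*}
\E_0(W-1)^2&\le\sum_{k=1}^L(4L)^{2k}\sum_{j_1,\dots,j_k\ge1}v_{j_1}\cdots v_{j_k}\,(\mu_1\otimes\mu_1)(\mathcal K_{j_1}\cdots\mathcal K_{j_k})\\
&\le\sum_{k=1}^L\Big(16L^2\sum_{j\ge1}v_j\|\mathcal K_j\|_{2L}\Big)^k .
\end{align*}
We have $\|\mathcal K_j\|_2^2=\sum_{|\alpha|=|\beta|=j}\mu_1(\Lambda_\alpha\Lambda_\beta)^2$, which we bound by the largest entry times the sum of the entries.
For $c\le2$ the series~\eqref{eq:g3} is majorised by $(1-q_1)^{-5}(1-q_2)^{-5}$, so each entry is at most $25^j$.
Multiply~\eqref{eq:g3} over the coordinates and set $q_1=q_2=K^{-1/2}$.
This shows that the sum of the entries is at most
\[
K^j(1+K^{-1/2})^{2(t+1)}(1-1/K)^{-K-t-1}\le120K^j .
\]
Hence $\|\mathcal K_j\|_2\le11(5\sqrt K)^j$.
As $\mathcal K_j$ has degree $2j$, \eqref{eq:hyper} gives $\|\mathcal K_j\|_{2L}\le11\kappa^j$.
Summing two geometric series,
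\[
16L^2\sum_jv_j\|\mathcal K_j\|_{2L}\le\frac{1408L^3}{D_z^-}\Big[\sum_{1\le j<m}\kappa^j+n\sum_{j\ge m}(\lambda\kappa)^j\Big]\le2816\,\eta\le\frac12 .
\]
Therefore $\E_0(W-1)^2\le6000\,\eta$. This proves~\eqref{eq:cert} and Theorem~\ref{thm:lower}.\qed

\section{The polynomial-time learner}\label{app:upper}

This appendix constructs the learner of Theorem~\ref{thm:upper}.

\paragraph{Signed word pairs.}
Pair the words as $\{2b-1,2b\}$ and put $\xi_y(b):=K(p_y(2b-1)-p_y(2b))$.
Let $J:=\lceil\log K\rceil$.
Form $J$ disjoint blocks of $M:=\lfloor K/(2J)\rfloor$ pairs.
In the first $T-1$ tokens of each document, form $J$ disjoint segments of length $\ell:=\lfloor(T-1)/J\rfloor$.

Throughout, we condition on the topic labels of all documents and on the \emph{unordered} pairs $\{p_y(2b-1),p_y(2b)\}$.
The signs of the $\xi_y(b)$ are then independent and uniform.
Outside an event of negligible probability, every topic and every block satisfy
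\begin{equation}\label{eq:good}
\max_ap_y(a)\le\frac{\log^2K}{K},\qquad\Big|\frac1M\sum_{b\in\text{block}}\xi_y(b)^2-2\Big|\le K^{-1/3}.
\end{equation}
To see this, write the topics as normalised exponentials, and apply Markov's inequality with moments of any fixed order to the sums.
We assume~\eqref{eq:good} from now on.

Fix one block and one segment.
For a document $X$ with counts $C$ in this segment, and a set $A$ of pairs of bounded size, let
\[
U_X(A):=\frac{K^{|A|}}{\ell_{[|A|]}}\prod_{b\in A}(C_{2b-1}-C_{2b}).
\]
If $X$ has topic $y$, multinomial factorial moments give
\begin{equation}\label{eq:U}
\E[U_X(A)\mid P]=\prod_{b\in A}\xi_y(b),\qquad
\E\big[|U_X(A)U_X(A')|\,\big|\,P\big]\le K^{o(1)}(K/T)^{|A\cap A'|}.
\end{equation}
For the inequality, bound each difference by the sum $C_{2b-1}+C_{2b}$.
By~\eqref{eq:good}, each pair in $A\cup A'$ then contributes at most $K^{o(1)}T/K$.

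\paragraph{The statistic.}
Let $H$ be a fixed connected graph with two terminals $o,o'$, with $v$ inner vertices and with $e$ edges.
Take two documents $X,X'$ and a pool of other documents.
Suppose the pool has at most $n$ documents of each topic and at most $\Delta n$ in total. Define
\[
S(X,X'):=n^{-v}M^{-e}\sum_{i,b}\ \prod_{u\in H}U_{i(u)}\big(b(\partial u)\big).
\]
Here $i$ sends $o,o'$ to $X,X'$ and the inner vertices injectively into the pool.
The map $b$ sends the edges injectively into the block, and $\partial u$ is the set of edges at $u$.

For an edge set $F$, let $d_u$ be the number of its edges at $u$.
Let $c(F)$ be the number of components of $H-F$ that contain no terminal. Put
\[
\Phi(F):=\Delta^{c(F)}K^{-|F|}(K/T)^{d_o+d_{o'}}\prod_{u\text{ inner}}\max\big(1,(K/T)^{d_u}/n\big).
\]

\begin{lemma}\label{lem:moments}
If $X$ and $X'$ have the same topic, with $n'$ documents in the pool, then
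\[
\E S=n'_{[v]}n^{-v}\big(2^e+O(K^{-1/3})\big),\qquad\Var S\le K^{o(1)}\max_{F\ne\emptyset}\Phi(F).
\]
If their topics differ, then $\E S=0$, and the variance bound holds with the maximum over the sets $F$ that separate the terminals.
\end{lemma}

\begin{proof}
Swapping the two words of pair $b$, in topic $y$ and in all its documents, preserves the conditional law.
A product of factors $U$ therefore has mean zero unless each combination $(y,b)$ occurs an even number of times.
In a term of $S$, this forces the two ends of every edge to share a topic.
As $H$ is connected, all vertices have one topic $y$, and the mean of the term is the product of $\xi_y(b)^2$ over its edges.
Summing with~\eqref{eq:good} gives $\E S$.

For $\E S^2$ take two terms $(i,b)$ and $(i',b')$.
Let $F$ be the set of edges whose pair under $b$ is also used by $b'$.

Suppose $F$ is empty.
The product has mean zero unless all its documents have one topic.
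A document used in both terms changes the product of their means by a factor $\ell_{[|A|+|A'|]}/(\ell_{[|A|]}\ell_{[|A'|]})\in[0,1]$.
All means are nonnegative, so these products contribute at most $(\E S)^2$.

Suppose $F$ is not empty and the product has nonzero mean.
By parity, an edge that joins two different topics in either term shares its pair with an edge joining the same two topics in the other.
This has two consequences.
First, the topic of $i$ is constant on the components of $H-F$; in particular $F$ separates the terminals if their topics differ.
Second, by connectivity, every topic used by $i'$ is used by $i$.

There are thus at most $\Delta^{c(F)}n^v$ choices of $i$.
Let $Y$ be the set of inner vertices whose document under $i$ is reused by $i'$.
Given $i$ and $Y$, there are $O(n^{v-|Y|})$ choices of $i'$.
There are $O(M^{2e-|F|})$ choices of $(b,b')$.
By~\eqref{eq:U}, each product has absolute mean at most $K^{o(1)}\prod_{u\in Y\cup\{o,o'\}}(K/T)^{d_u}$.
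Multiplying these bounds by $n^{-2v}M^{-2e}$, and summing over the boundedly many $F$ and $Y$, proves the lemma.
\end{proof}

\paragraph{The graph.}
We use the following fact.
For every $m\ge3$ there is $h_0>0$ such that, for every prescribed girth, there are arbitrarily large $m$-regular, $m$-edge-connected graphs of at least that girth in which every set $A$ of at most half the vertices has at least $h_0|A|$ outgoing edges.
Indeed, a random $m$-regular graph has this expansion~\citep{bollobas} and connectivity with probability tending to one, and the girth with probability bounded away from zero~\citep{wormald}.

\begin{lemma}\label{lem:graph}
Let $m\ge3$, $0<\epsilon<1$, and let $k\ge m/\epsilon$ be an integer.
There is a connected graph $H$ with $e>v$, depending only on these parameters, with the following property. Whenever
\[
K^\epsilon\le T\le\sqrt K,\qquad K\le\Delta\le K^{m/2-\epsilon},\qquad n\ge K^\epsilon\Delta\rho^m,
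\]
every nonempty $F$ has $\Phi(F)\le K^{-\epsilon}$, and every $F$ that separates the terminals has $\Phi(F)\le K^{-\epsilon k/2}$.
\end{lemma}

\begin{proof}
Put $F_0:=2km/\epsilon$ and $g:=2(F_0+k)/h_0+2F_0$.
Take a graph $G_0$ as above with girth larger than $g+1$, large enough to contain $k$ edges at mutual distance larger than $g$.
Delete these edges to obtain $G$.
For each deleted edge $uu'$ add the \emph{legs} $ou$ and $u'o'$, and call the result $H$.
The inner endpoints of the legs are at mutual distance larger than $g$ in $G$.
Write $\Delta':=K^\epsilon\Delta$, so that $\Delta'\le K^{m/2}$ and $\rho^d/n\le1/\Delta'$ for $d\le m$.

\emph{Large sets, $|F|>F_0$.}
Split the factor $K^{-1}$ of each edge equally between its ends:
\[
\Phi(F)=\Delta^{c(F)}\rho^{d_o+d_{o'}}\prod_{u\text{ inner}}\max(K^{-d_u/2},\rho^{d_u}/n)\le\Delta^{c(F)}K^k\prod_{u\text{ inner}}\Delta'^{-d_u/m}.
\]
Every nonempty set of inner vertices has at least $m$ outgoing edges in $H$, by the edge-connectivity of $G_0$ and $2k\ge m$.
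So the sum of $d_u$ over inner vertices is at least $m\,c(F)$.
It is also at least $|F|$.
Hence $\Phi(F)\le K^{k-\epsilon|F|/m}\le K^{-k}$.

\emph{Small sets, $|F|\le F_0$.}
Call a component of $G-F$ \emph{minor} if it has at most $v/2$ vertices.
By expansion, the minor components have at most $2(F_0+k)/h_0<v$ vertices in total.
There is thus exactly one other component, the \emph{giant}.

Consider the subgraph of $G$ formed by the minor components, the edges of $F$ in $G$, and the inner endpoints of all edges of $F$.
It has at most $g$ vertices.
It is therefore a forest, and each of its trees contains at most one endpoint of a leg.
Root each tree at this endpoint, or arbitrarily if there is none.

Charge the factor $K^{-1}$ of each edge of $F$ to its parent endpoint, or to the terminal if the edge is a leg.
A leg in $F$ then contributes $K^{-1}(K/T)\le K^{-\epsilon}$.
An inner vertex with $c_u$ charges has $d_u\le c_u+1$, and contributes
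\[
K^{-c_u}\max\big(1,(K/T)^{d_u}/n\big)\le\max(K^{-c_u},1/\Delta').
\]
For $c_u=0$ this holds because $n\ge K$, and for $c_u\ge1$ because $d_u\le2c_u$.

A deepest vertex of a minor component has at least $m-1$ child edges, all in $F$.
As $m-1\ge m/2$, it contributes at most $1/\Delta'=K^{-\epsilon}/\Delta$.
(For $F=\emptyset$ this shows that there is no minor component, so $H$ is connected.)
Let $j$ be the number of minor components plus the number of legs in $F$.
We have shown that $\Phi(F)\le K^{-\epsilon j}$ if the giant is joined to a terminal in $H-F$, and that $\Phi(F)\le\Delta K^{-\epsilon j}$ in any case.

If some terminal is not joined to the giant, each of its $k$ legs lies in $F$ or ends in a minor component of its own.
Then $j\ge k$ and $\Phi(F)\le K^{m/2-\epsilon k}\le K^{-\epsilon k/2}$.
This covers every separating $F$.
Otherwise $\Phi(F)\le K^{-\epsilon}$ when $j\ge1$.
When $j=0$ and $F\ne\emptyset$, some vertex has $c_u\ge1$, so $\Phi(F)\le1/K$.
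\end{proof}

\paragraph{A reliable test.}
Compute $S(X,X')$ once for each $j\le J$, from block $j$ and segment $j$.
Accept the two documents as sharing a topic if most of the values exceed $1/2$.
These values are independent under our conditioning.
Indeed, they are independent given $P$, and the law of the $j$-th depends only on the signs in block $j$.

Suppose $\Var S\le K^{-c}$ for a constant $c>0$, and that $\E S=0$ or $\E S\ge1$.
By Chebyshev's inequality the test then errs with probability at most $2^J(4K^{-c})^{J/2}$, which is negligible.

\paragraph{Long documents.}
For $\tau>1/2$ let $H$ be the single edge $oo'$, which needs no pool.
Then $\E S$ is $0$ or $2+o(1)$, and $\Phi=\rho^2=K^{1-2\tau+o(1)}$.
Testing the context against each training document finds exactly those of topic $Z$, except with negligible probability.
The add-one rule on these documents and the context is the resolved learner.
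On the failure event the two losses are at most $\log(NT+T+K)$ and $2K$.
With~\eqref{eq:R}, this proves part (a).

\paragraph{Short documents.}
We may assume $\epsilon<\tau$.
Treat the context as one more document, and let $N_y$ count the documents of topic $y$ among these $N+1$.
Since $Nw_z\ge K$, Chernoff bounds give, outside an event of negligible probability,
\[
N_y\ge Nw_z/2\quad\text{for all }y\le z,\qquad\sum_{y>z}N_y\le2Nw_zD_z^+ .
\]
Run rounds with $n=N+1,(N+1)/2,(N+1)/4,\dots$, for as long as $n\ge Nw_z/2$.
In each round, test every two remaining documents, with the other remaining ones as the pool.
If a document and its accepted partners number more than $n/2$, declare them a cluster and remove them.

We claim that, at the start of round $n$, the remaining documents are exactly those whose topic has $N_y\le n$.
This set is determined by the labels, and it has at most $zn+2Nw_zD_z^+\le5\Delta n$ elements.
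Lemmas~\ref{lem:moments} and~\ref{lem:graph} apply to it, with $5\Delta$ and $\epsilon/2$ in place of $\Delta$ and $\epsilon$.
For two documents of a topic with $N_y>n/2$, we have $\E S\ge2^{e-v}(1-o(1))\ge1$.

Take a union bound over these label-determined sets and over all tested documents.
Except with negligible probability, documents of different topics are never accepted, and documents of one topic with $N_y>n/2$ always are.
Each round then removes exactly the topics with $n/2<N_y\le n$, and the claim follows by induction.

After the last round, every topic $y\le z$ has been clustered exactly.
The learner applies the add-one rule to the cluster of the context, or to the context alone if it has no cluster.
Outside the failure event, the labels determine which case occurs.
By Appendix~\ref{app:ref}, each topic $y\le z$ contributes at most $K/(NT)$ to either loss, and each other topic at most $w_y$.
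The failure event is handled as in part (a).
Each statistic has at most $N^vK^e$ terms, so the running time is polynomial.\qed

\section{The learning curves}\label{app:curves}

This appendix deduces Theorems~\ref{thm:equal} and~\ref{thm:zipf}.

\paragraph{Topics that stay in context.}
Let $0\le\tau<1/2$, $\delta>0$ and $m=\lceil2\delta\rceil$.
Suppose that, for some fixed $\epsilon_0>0$,
\begin{equation}\label{eq:hard}
D_z^-=K^{\delta+o(1)},\qquad Nw_z\le K^{\delta-\epsilon_0}\rho^m .
\end{equation}
For $L=\lfloor K^c\rfloor$ we have $\kappa\le K^{1/2+2c+o(1)}$ and $\lambda\kappa\le K^{3c+o(1)}/\rho$. Therefore
\[
\eta\le K^{(3m+3)c-\epsilon_1+o(1)},\qquad\epsilon_1:=\min\big(\epsilon_0,\ \delta-\tfrac{m-1}2\big)>0 .
\]
If $c$ is small enough, Theorem~\ref{thm:lower} applies and its error terms sum to at most $K^{-c}$.
On topic $z$, no $K^c$-learner then improves on $\br$ by more than $K^{-c}$.

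\paragraph{Equal weights.}
If $\nu<\nu_c$, every topic satisfies~\eqref{eq:hard}, which proves part (a).
Under the assumptions of part (b), $m\ge3$ and $\delta<m/2$.
Theorem~\ref{thm:upper}(b) with $z=D$ gives the polynomial-time learner.

For the predictor of bounded degree, split the corpus into two halves and put $n_1:=N/(2D)$, which exceeds $K$ by a power of $K$.
Use the first half as the pool, with $n=2n_1$ and $\Delta=D$.
With $x$ the context and $\mathbf e_a$ the basis vector of word $a$, set
\[
\bff:=\frac{2^{v-e}}{n_1}\sum_{X\text{ in the second half}}S(x,X)\,\mathbf e_{X_T}.
\]
This predictor has degree at most $v+1$.
It is polynomially bounded, so events of negligible probability can be ignored.
We may thus assume~\eqref{eq:good}, and that each topic has $n_1(1+O(K^{-1/3}))$ documents in each half.

By the two lemmas, the documents of topics other than $Z$ contribute at most $NK^{1/2-\epsilon k/4+o(1)}$ to the $L^2$ norm of $\sqrt K\bff$.
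This tends to zero if $k$ is a large enough constant.
For documents of topic $Z$, $2^{v-e}S$ is within a negative power of $K$ of one, in $L^2$.
Replacing $\mathbf e_{X_T}$ by $\bp_Z$ in their terms gives a vector with square loss $o(1)$, since $K\|\bp_Z\|^2\le\log^2K$.
The last tokens are not used by $S$, so the errors made in this replacement are conditionally independent and centred.
They add $O(K/n_1)=o(1)$.
Hence $\cS[\bff]\to0$, which completes Theorem~\ref{thm:equal}.\qed

\paragraph{Zipf weights.}
For $1\ll z\ll D$ we have $w_z\asymp z^{-1-\zeta}$, $D_z^-\asymp D_z^+\asymp z$ and $\sum_{y>z}w_y\asymp z^{-\zeta}$.
Let $z_0:=(NT/K)^{1/(1+\zeta)}$, which lies in this range.
Then $\mathcal R\asymp z_0^{-\zeta}$.
The ranks above a large multiple of $z_0$ make the left side of~\eqref{eq:bayes} of the same order.
This gives the Bayes-optimal rate, and Theorem~\ref{thm:upper}(a) attains it for $\tau>1/2$.

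Now let $\tau<1/2$, and take $\delta$ slightly above $\delta_*$.
Then $\delta<\nu$ and $\nu<(2+\zeta)\delta+(\frac12-\tau)\lceil2\delta\rceil$.
So~\eqref{eq:hard} holds uniformly over the ranks $K^\delta\le z\le2K^\delta$.
These topics have total weight of order $K^{-\zeta\delta}$, and on each of them a $K^c$-learner has loss bounded away from zero.
The loss on the other topics is nonnegative, which proves part (a).

Finally, take $\delta\in(1,\delta_*)$ close to $\delta_*$ with $2\delta\notin\mathbb Z$.
Put $z=\lfloor K^\delta\rfloor$ and $m=\lceil2\delta\rceil$.
Then $\delta<m/2$ and $\nu>(2+\zeta)\delta+(\frac12-\tau)m$, so Theorem~\ref{thm:upper}(b) applies.
Since $Nw_z\ge K$, we have $zK/(NT)\le zw_z$, and both losses are $O(K^{-\zeta\delta})$.
This proves part (b).\qed

\end{document}
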